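# Gaussian integrals on symmetric spaces (where the closed forms end)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Said evaluated the Gaussian integral on the symmetric space of a complex group by a product formula, and carried its closed-form high-rank limit over to other classical families. This leaves out the non-compact Grassmannians of signature $(r,\delta r)$ with $\delta>1$. It is proved here that, for each such $\delta$, the limit is not a classical function in the sense of Painlevé and Umemura, even if every function meromorphic on a right half-plane is regarded as known. The limits belonging to distinct $\delta>1$ are algebraically independent. At finite rank, a product formula of Said's form is shown to characterise the complex case among irreducible symmetric spaces of non-compact type.

## I. Introduction

Let $M$ be a symmetric space of non-compact type, of rank $r$ and dimension $d$. Its Gaussian integral and the Euclidean counterpart are

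$$Z(\sigma)=\int_M e^{-d^2(x,x_o)/2\sigma^2}\,\mathrm{vol}(dx),\qquad z(\sigma)=(2\pi\sigma^2)^{d/2}.$$

These integrals normalise Riemannian Gaussian distributions and are related to Chern–Simons partition functions. Their large-rank behaviour was studied in [2]–[4]. In [1], Said considered

$$\lim_{r\to\infty}\frac1{r^2}\log\frac{Z(\sigma)}{z(\sigma)}\qquad(t=r\sigma^2\text{ fixed}).$$

When the isometry group is complex, he obtained a product formula for $Z(\sigma)$ and deduced the limit in terms of polylogarithms. A variational formula then reduces other families to the complex case by rescaling $t$. Of the eleven classical families, three escape this reduction. They are the real, complex and quaternion Grassmannians of signature $(r,\delta r)$, when $\delta>1$. For these, [1] gives a variational problem, and [5] gives determinants and Pfaffians at finite rank.

The present work shows that the missing closed form does not exist. Start from all functions meromorphic on a half-plane $\operatorname{Re}t>T$, which include all the closed-form limits of [1]. Allow any finite succession of algebraic operations, derivatives, primitives, solutions of linear differential equations, and substitutions into abelian functions. For no $\delta>1$ can the Grassmannian limit be reached in this way.

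The obstruction lies at complex values of $t$. Near the curve $(\delta-1)\operatorname{Re}t=\log|t|$, a renormalised second derivative of the limit approaches the Lambert function. On suitable discs it is therefore algebraic over the meromorphic functions, with Galois group $S_N$ for arbitrarily large $N$. A fixed formula can account for only boundedly large $N$.

The Lambert function itself is known not to be Liouvillian [7] (see [8] for recent related results). Monodromy as an obstruction to explicit formulas is the subject of Khovanskii's theory [9], and the device of continuing a formula along a perturbed path goes back to Ritt [10]. Elliptic planar solutions and complex branch points occur in Chern–Simons-matter models [11]. The new points here are the Lambert degeneration of the Grassmannian limit, and the use of an obstruction which survives perturbation and so passes from the degeneration to the limit itself.

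Section II collects the background. Section III proves that the product formula characterises the complex case (Proposition 1). Section IV states the main result (Proposition 2). Section V applies it to algebraic independence (Proposition 3) and to branch points and zeros (Proposition 4). All proofs are in Section VI.

## II. Gaussian integrals

The notation follows [1], [12]. Let $\mathfrak a$ be a Cartan subspace, $\Delta_+$ the positive restricted roots, $m_\lambda$ their multiplicities and $W$ the Weyl group. Put $\rho=\frac12\sum_{\Delta_+}m_\lambda\lambda$. Up to a common constant factor, $Z$ and $z$ are equal to

$$Z_{\mathfrak a}(\sigma)=\int_{\mathfrak a}e^{-\|a\|^2/2\sigma^2}\prod_{\Delta_+}|\sinh\lambda(a)|^{m_\lambda}da,\qquad z_{\mathfrak a}(\sigma)=\int_{\mathfrak a}e^{-\|a\|^2/2\sigma^2}\prod_{\Delta_+}|\lambda(a)|^{m_\lambda}da.$$

Write $\operatorname{sch}x=\sinh(x)/x$. Then $Z(\sigma)/z(\sigma)=h(\sigma^2)$, where

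$$h(s)=\frac1{z_{\mathfrak a}(1)}\int_{\mathfrak a}e^{-\|a\|^2/2}\prod_{\Delta_+}\Big(|\lambda(a)|\operatorname{sch}\big(\sqrt s\,\lambda(a)\big)\Big)^{m_\lambda}da.\tag{1}$$

The function $h$ is entire, its Taylor coefficients are non-negative, and $h(0)=1$.

The Grassmannians are the symmetric spaces of $\mathrm{SO}_o(r,q)$, $\mathrm{SU}(r,q)$ and $\mathrm{Sp}(r,q)$, labelled by $\beta=1,2,4$. The roots $a_i\pm a_j$, $a_i$ and $2a_i$ have multiplicities $\beta$, $\beta(q-r)$ and $\beta-1$. Take $\|a\|^2=4\sum a_i^2$ and $q=\delta r$, and put $\kappa=\delta-1\ge0$.

With $\ell(x)=\log|\sinh x|$, define

$$E(t)=\inf_\mu\left\{\int\Big(\frac{2x^2}t-2\kappa\,\ell(x)\Big)\mu(dx)-\iint\big(\ell(x-y)+\ell(x+y)\big)\mu(dx)\mu(dy)\right\},\tag{2}$$

where $\mu$ runs over probability measures on $\mathbb R$. By [1, Proposition 4], $r^{-2}\log Z_{\mathfrak a}(\sigma)\to-\frac\beta2E(\frac\beta2t)$ when $t=r\sigma^2$ is fixed. The Laguerre–Selberg integral [13, Chapter 17] gives

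$$z_{\mathfrak a}(\sigma)=2^{(\beta-1)r}\Big(\frac{\sigma^2}2\Big)^{\beta rq/2}\prod_{j=1}^r\frac{\Gamma(1+\beta j/2)\,\Gamma(\beta(q-r+j)/2)}{\Gamma(1+\beta/2)}.$$

Stirling's formula now yields

$$\lim_{r\to\infty}\frac1{r^2}\log\frac{Z(\sigma)}{z(\sigma)}=\frac\beta2F_\delta\Big(\frac\beta2t\Big),\qquad F_\delta(t)=-E(t)-\delta\log\frac t2-\Big(\int_0^1+\int_\kappa^\delta\Big)x(\log x-1)\,dx.\tag{3}$$

In the geometric setting, $\delta$ is rational and $r$ runs through the integers with $\delta r\in\mathbb N$. The second formula defines $F_\delta$ for every real $\delta\ge1$.

## III. The complex case

An irreducible $M$ is of type IV if the Lie algebra of its isometry group is complex. Equivalently, all $m_\lambda$ equal $2$. For these spaces, [1, Proposition 2] gives

$$h(s)=e^{s(\rho,\rho)}\prod_{\lambda\in\Delta_+}\operatorname{sch}\big(s(\lambda,\rho)\big).\tag{4}$$

No formula of this shape holds on any other irreducible space, even with denominators allowed.

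**Proposition 1.** *Let $M$ be an irreducible symmetric space of non-compact type, classical or exceptional. Suppose that*

$$h(s)=e^{cs}\prod_{j=1}^k\operatorname{sch}(b_js)^{n_j}\qquad(s>0)\tag{5}$$

*for some real $c$, some $0<b_1<\dots<b_k$, and some non-zero integers $n_j$. Then $M$ is of type IV.*

This concerns product formulas only. For instance, $h$ is elementary whenever all multiplicities are even. In the high-rank limit, a much larger class of formulas can be excluded.

## IV. The high-rank limit

Let $\mathcal R\subset\mathbb C$ be a domain and $t_0\in\mathcal R$. The field $\mathcal M(\mathcal R)$ of meromorphic functions on $\mathcal R$ is a subfield of the field $\mathcal M_{t_0}$ of meromorphic germs at $t_0$. A *tower over $\mathcal R$* is a finite chain

$$\mathcal M(\mathcal R)=K_0\subset K_1\subset\dots\subset K_l\subset\mathcal M_{t_0}$$

in which $K_j$ is generated over $K_{j-1}$, as a differential field, in one of two ways:

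- **(L)** by solutions of one homogeneous linear differential equation with coefficients in $K_{j-1}$;
- **(A)** by the germs $\phi(g_1,\dots,g_k)$, where the $g_i\in K_{j-1}$ are fixed holomorphic germs, and $\phi$ runs over the meromorphic functions on an abelian variety $\mathbb C^k/\Gamma$ for which the composition is defined.

A germ is *classical over $\mathcal R$* if it belongs to such a tower. These are Umemura's operations [6], starting from $\mathcal M(\mathcal R)$ instead of the rational functions.

Type (L) includes algebraic extensions, primitives and exponentials. It also includes substitution into polylogarithms, error functions, Bessel functions, hypergeometric functions and elliptic integrals. Type (A) includes substitution into elliptic functions.

For $\delta=1$, the results of [1, Proposition 3 and Section VI-B] amount to

$$(t^2F_1(t))''=2\log\frac{e^{2t}-1}{2t}.$$

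Thus $F_1$ is classical over $\mathbb C$ and holomorphic for $\operatorname{Re}t>0$. To describe the case $\delta>1$, put

$$\Pi(\theta,T)=\{t\in\mathbb C:\ \operatorname{Re}t>T+\theta\log(1+|\operatorname{Im}t|)\}.$$

**Proposition 2.** *Let $\delta>1$ and $\kappa=\delta-1$.*

*(a) $F_\delta$ is real-analytic on $(0,\infty)$, and extends holomorphically to $\Pi(1/\kappa,T)$ for large $T$.*

*(b) Let $t_0>0$, $0\le\theta<1/\kappa$ and $T\in\mathbb R$. Let $\mathcal R$ be a domain containing $[t_0,\infty)\cup\Pi(\theta,T)$. Then the germ of $F_\delta$ at $t_0$ is not classical over $\mathcal R$.*

*In particular, $F_\delta$ is not classical over $\mathbb C$, nor over any right half-plane.*

By (a), the threshold $1/\kappa$ in (b) is exact. By (3), the same conclusion holds for the real, complex and quaternion Grassmannians, after rescaling $t$.

**Remark:** solving implicit transcendental equations is not an allowed operation, and the proposition would fail if it were. Lemma 1 below recovers $F_\delta$ from two implicit equations between elliptic integrals.

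## V. Application to independence and zeros

One might hope to relate different aspect ratios to each other, as [1] relates different values of $\beta$. The next proposition rules out algebraic relations.

**Proposition 3.** *Let $\delta_1,\dots,\delta_k>1$ and $c_1,\dots,c_k>0$, with the numbers $c_i(\delta_i-1)$ distinct. Let $K$ be the top field of any tower over $\{\operatorname{Re}t>0\}$, at a point $t_0>0$. Then the germs $F_{\delta_i}(c_it)$ are algebraically independent over $K$. In particular, so are the $F_\delta$ for distinct $\delta>1$.*

In the complex case, (4) places every zero of $h$ on the imaginary axis. For the Grassmannians, singularities and zeros occur arbitrarily far to the right.

**Proposition 4.** *Let $\delta>1$.*

*(a) For all large $n$ there is a point*

$$t_n=\frac{\log(8\pi n)+1+i(2\pi n-\pi/2)}{\delta-1}+o(1)$$

*near which an analytic continuation of $F_\delta$ has the form $g_1(t)+(t-t_n)^{5/2}g_2(t)$, with $g_1,g_2$ holomorphic and $g_2(t_n)\ne0$.*

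*(b) Let $\delta$ be rational, $\beta\in\{1,2,4\}$ and $T>0$. There are a disc contained in $\{\operatorname{Re}t>T\}$ and a constant $c>0$ with the following property. For the Grassmannian of signature $(r,\delta r)$, with $r$ large, the function $t\mapsto h(t/r)$ has at least $cr^2$ zeros in this disc, counted with multiplicity.*

By Jensen's formula and (3), the order $r^2$ in (b) is the largest possible.

## VI. Proofs of the main results

Auxiliary notation is local to each proof.

### A. Proof of Proposition 1

Let $n=\sum m_\lambda$, let $\mathfrak a_+$ be the positive chamber, and let $g$ be a standard normal vector in $\mathfrak a\simeq\mathfrak a^*$. For $s>0$, formula (1) and a completion of the square give

$$h(s)=Cs^{-n/2}e^{2s\|\rho\|^2}G_+(s),\qquad h(-s)=Cs^{-n/2}G_-(s),$$

with the same constant $C>0$. Here, with $a=2s\rho+\sqrt s\,g$,

$$G_+(s)=\mathbb E\Big[\mathbf 1_{\mathfrak a_+}(a)\prod_{\Delta_+}\big(1-e^{-2\lambda(a)}\big)^{m_\lambda}\Big],\qquad G_-(s)=\mathbb E\Big[\mathbf 1_{\mathfrak a_+}(g)\prod_{\Delta_+}\big(2\sin(\sqrt s\,\lambda(g))\big)^{m_\lambda}\Big].$$

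As $s\to\infty$, $G_+(s)\to1$. By the Riemann–Lebesgue lemma, $G_-(s)\to\Theta/|W|$, where $\Theta$ is the constant term of the trigonometric polynomial $\prod(2\sin\lambda)^{m_\lambda}$.

Formula (5) implies $c=h'(0)$ and $h(s)=e^{2cs}h(-s)$. Hence $G_-(s)=e^{2s(\|\rho\|^2-c)}G_+(s)$, and so

$$\text{either }\ \Theta=|W|,\qquad\text{or }\ \Theta=0\ \text{ and }\ \|\rho\|^2<h'(0).\tag{6}$$

For a simple root $\lambda$, recall that $(2\rho,\lambda)=k_\lambda\|\lambda\|^2$, where $k_\lambda=m_\lambda+2m_{2\lambda}$.

**step 1: every simple root has $k_\lambda\ge2$.** Put $p_\lambda=\mathbb E\min(1,e^{-2\lambda(a)})$. With $\lambda$ running over the simple roots,

$$\max p_\lambda\le1-G_+\le n\sum p_\lambda.$$

The variable $\lambda(a)$ is normal, with variance $s\|\lambda\|^2$ and mean $k_\lambda s\|\lambda\|^2$. If $k_\lambda\ge2$, then $p_\lambda\le\mathbb Ee^{-2\lambda(a)}\le e^{-2s\|\lambda\|^2}$. If $k_\lambda=1$, then

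$$p_\lambda=2\,\mathbb P(\lambda(a)<0)\asymp s^{-1/2}e^{-s\|\lambda\|^2/2}.$$

Squared lengths of simple roots differ by a factor of at most $3$. So if some $k_\lambda$ equals $1$, then $1-G_+\asymp s^{-1/2}e^{-bs}$ for some $b>0$.

On the other hand, (5) and $G_+\to1$ force $G_+=\prod(1-e^{-2b_js})^{n_j}$. Then $1-G_+\sim n_1e^{-2b_1s}$, a contradiction.

**step 2: all multiplicities are even.** Otherwise, by step 1 and the classification [12, Chapter X, Table VI], $M$ belongs to one of the following:

- $\mathrm{SO}_o(1,q)$ with $q\ge4$ even;
- $\mathrm{SU}(r,q)$ with $q>r$, $\mathrm{SO}^*(4r+2)$, or E III;
- $\mathrm{Sp}(r,q)$ or F II.

In each case the roots are $a_i\pm a_j$, $a_i$, $2a_i$, with multiplicities $\beta\ge2$, $\alpha\ge0$, $\gamma\ge0$, and $\alpha+\gamma$ is odd. The three lines have, respectively, $\gamma=0$ and $\alpha\ge3$; $\gamma=1$ and $\alpha\ge2$; and $\gamma\ge3$.

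The reflection $a_r\mapsto-a_r$ changes the sign of $\prod(2\sin\lambda)^{m_\lambda}$, so $\Theta=0$. Rescale the metric so that $\|a\|^2=\sum a_i^2$. Then $2\rho$ has coordinates $\alpha+2\gamma+2\beta(r-i)$, and (1) gives

$$h'(0)=\frac d6\big(2\beta(r-1)+\alpha+4\gamma\big),\qquad d=r\big(1+\alpha+\gamma+\beta(r-1)\big).$$

Expanding,

$$\frac{12}r\big(\|\rho\|^2-h'(0)\big)=2\beta(\beta-2)(r-1)+\alpha(\alpha+2\gamma-2)+4\gamma(\gamma-2).$$

This is non-negative in all three cases, which contradicts (6).

**step 3: all multiplicities equal $2$.** Write

$$e^\rho\prod_{\Delta_+}(1-e^{-2\lambda})^{m_\lambda/2}=\sum_\mu c_\mu e^\mu,$$

so that $\Theta=\sum c_\mu^2$. The product is $W$-invariant up to sign. Hence $c_\mu=\pm1$ at each of the $|W|$ points of the orbit $W\rho$. By (6), no other coefficient is non-zero.

For a simple root $\lambda$, one has $c_{\rho-2\lambda}=-m_\lambda/2\ne0$. Therefore $\|\rho-2\lambda\|=\|\rho\|$, which means $k_\lambda=2$. So $m_\lambda=2$ and $m_{2\lambda}=0$. By $W$-invariance all multiplicities equal $2$, and $M$ is of type IV. ∎

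### B. Proof of Proposition 2

Throughout, $\kappa>0$. The first three parts relate $F_\delta$ to Lambert's equation. The last two turn this relation into an obstruction.

#### 1) The equilibrium measure

This part is a standard one-interval calculation. For $0<A<B$, put $R(\xi)=\sqrt{(\xi+A)(\xi+B)}$. Let $\nu(d\xi)=d\xi/\sqrt{\xi(\xi-1)}$ on $(1,\infty)$, and define

$$U_1(A,B)=\int\frac{R(0)}{R(\xi)}\,\nu(d\xi),\qquad U_2(A,B)=\int\Big(1-\frac\xi{R(\xi)}\Big)\nu(d\xi).$$

**Lemma 1.** *For $t>0$, the equations*

$$U_1(A,B)=\kappa t,\qquad U_2(A,B)=(\kappa+2)t\tag{7}$$

*have exactly one solution $0<A<B$. It is real-analytic in $t$, and*

$$-(t^2E)''=2\log\frac{B-A}4+2\kappa\log\frac{(\sqrt A+\sqrt B)^2}4+\kappa^2\log\frac{(\sqrt A+\sqrt B)^2}{4\sqrt{AB}}.\tag{8}$$

**Proof of Lemma 1:** Put $u=\sinh^2x$ and $g(u)=x^2$. Since $\sinh(x-y)\sinh(x+y)=\sinh^2x-\sinh^2y$, problem (2) becomes the minimisation of

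$$\int V\,d\mu-\iint\log|u-u'|\,d\mu\,d\mu,\qquad V(u)=\frac2tg(u)-\kappa\log u,$$

over probability measures on $[0,\infty)$.

**step 1: existence.** The function $uV'(u)=(2/t)\,x\tanh x-\kappa$ is increasing. Also $V(0)=+\infty$, and $V(u)/\log u\to\infty$ as $u\to\infty$. Under these conditions, the minimiser is unique and its support is an interval $[A,B]\subset(0,\infty)$. If $\omega$ is the arcsine law on $[A,B]$, then

$$\int V'\,d\omega=0,\qquad\int uV'(u)\,\omega(du)=2$$

[15, Theorems I.1.3, IV.1.10 and IV.1.11]. The density of the minimiser is given by the usual one-interval formula [16, Chapter 6],

$$\frac{\sqrt{(u-A)(B-u)}}{2\pi}\int\frac{V'(u)-V'(u')}{u-u'}\,\omega(du').\tag{9}$$

The substitution $\xi=\cosh^2y$ gives

$$\int\frac{\nu(d\xi)}{\xi+u}=\int_0^\infty\frac{2\,dy}{\cosh(y+x)\cosh(y-x)}=\frac{4x}{\sinh2x}=2g'(u).$$

Since $\int(\xi+u)^{-1}\omega(du)=1/R(\xi)$, the two endpoint conditions are exactly (7).

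**step 2: uniqueness and analyticity.** Differentiation under the integral shows that $j_A=\partial_AU_2$ and $j_B=\partial_BU_2$ are positive, and that

$$\partial_AU_1=\sqrt{B/A}\;j_A,\qquad\partial_BU_1=\sqrt{A/B}\;j_B.$$

The Jacobian is therefore $j_Aj_B(\sqrt{B/A}-\sqrt{A/B})>0$.

Two distinct pairs with the same value of $U_2$ can be labelled so that $A_1<A_2<B_2<B_1$. They are joined by a level curve of $U_2$, which is a graph over $[A_1,A_2]$. Along this curve,

$$dU_1/dA=j_A\big(\sqrt{B/A}-\sqrt{A/B}\big)>0.$$

This proves uniqueness. Analyticity follows from the inverse function theorem.

**step 3: the second derivative.** Let $\psi_t$ be $t$ times the density (9), extended by zero. By step 2, $t\mapsto\psi_t$ is continuously differentiable into $L^{3/2}$. Indeed, its derivative $\dot\psi_t$ has at most inverse square-root singularities at the endpoints. The logarithm is locally in $L^3$, so the differentiations and interchanges below are justified.

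The Euler–Lagrange equation reads

$$2g(u)-\kappa t\log u-2\int\log|u-u'|\,\psi_t(u')\,du'=\Lambda(t)\qquad(A<u<B).$$

As $\int\dot\psi_t=1$, it gives $(t^2E)'=\Lambda-\kappa\int\log u\,\psi_t(u)\,du$. Hence

$$-(t^2E)''=-\dot\Lambda+\kappa X,\qquad X=\int\log u\;\dot\psi_t(u)\,du.$$

Put $l_0=\log\frac{B-A}4$ and $l_1=\int\log u\,d\omega=\log\frac{(\sqrt A+\sqrt B)^2}4$. Let $\hat\omega$ be the image of $\omega$ under $u\mapsto AB/u$. For $u'\in[A,B]$,

$$\int\log|u-u'|\,\omega(du)=l_0,\qquad\int\log|u-u'|\,\hat\omega(du)=\log u'+l_0-l_1.$$

Differentiate the Euler–Lagrange equation in $t$, and integrate it against $\omega$ and against $\hat\omega$. This gives

$$-\dot\Lambda=\kappa l_1+2l_0=\kappa(\log AB-l_1)+2(X+l_0-l_1).$$

So $X=l_1+\kappa(l_1-\log\sqrt{AB})$, and (8) follows. ∎

#### 2) Expansion of the endpoint equations

To pass to complex $t$, convergent expansions are needed. Put

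$$x=1/A,\qquad y=\sqrt{A/B},\qquad L=\log(16A).$$

The symbols $\eta_j$ denote functions of $(x,y)$ which are holomorphic near $(0,0)$, real for real arguments, and zero at $(0,0)$.

**Lemma 2.** *For small $x,y>0$,*

$$U_1=L-\frac{xL}4(1+\eta_1)+\eta_2,\qquad U_2=\log B+\frac{xL}4\,\eta_3+\eta_4.$$

**Proof of Lemma 2:** Substitute $u=x\xi$, and then $u=(v+x)^2/4v$. This gives

$$U_i=\int_x^\infty\frac{f_i(u,y)\,du}{\sqrt{u(u-x)}}=\int_x^\infty f_i\Big(\frac{v+2x+x^2/v}4,\,y\Big)\frac{dv}v,$$

where $f_1=((1+u)(1+y^2u))^{-1/2}$ and $f_2=1-uyf_1$. Split the last integral at $v=1$.

**step 1: the interval $[x,1]$.** For $|x|,|y|\le1/4$ and $|v|,|v'|\le3/2$, expand

$$f_i\Big(\frac{v+2x+v'}4,\,y\Big)=\sum_{j,k\ge0}c_{jk}(x,y)\,v^jv'^k.$$

The $c_{jk}$ are holomorphic, and Cauchy's estimates give $|c_{jk}|\le C(2/3)^{j+k}$. Setting $v'=x^2/v$ and integrating term by term, the contribution of $[x,1]$ is

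$$\log(1/x)\sum_kc_{kk}\,x^{2k}+\sum_{j\ne k}c_{jk}\,\frac{x^{2k}-x^{j+k}}{j-k}.$$

Both sums are holomorphic in $(x,y)$. The first sum is $f_i(x/2,y)$ plus a holomorphic multiple of $x^2$. It therefore equals $1-\frac x4(1+\eta_1)$ for $i=1$, and $1+\frac x4\eta_3$ for $i=2$.

At $(0,0)$, the second sum equals $\int_0^1(f_i(v/4,0)-1)\,dv/v$. This is $2\log\frac4{2+\sqrt5}$ for $i=1$, and $0$ for $i=2$.

**step 2: the interval $[1,\infty)$.** Use the variable $\vartheta=\sqrt{(1+y^2u)/(1+u)}$. Its value $\vartheta_0$ at $v=1$ is holomorphic in $(x,y)$, and equals $2/\sqrt5$ at $(0,0)$. The two contributions become

$$\int_y^{\vartheta_0}\frac{2\,d\vartheta}{S(\vartheta)}\qquad\text{and}\qquad\int_y^{\vartheta_0}\frac{2(1+y\vartheta)\,d\vartheta}{(\vartheta+y)S(\vartheta)},$$

where

$$S(\vartheta)=\sqrt{(1-\vartheta^2)\big(1-\vartheta^2-x(\vartheta^2-y^2)\big)}.$$

For small $(x,y)$, the function $S$ is holomorphic and non-zero on $|\vartheta|<0.95$. So the first integral is holomorphic in $(x,y)$. Its value at $(0,0)$ is $2\log(2+\sqrt5)$.

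Since $S(-y)=1-y^2$, the second integrand is $2/(\vartheta+y)$ plus a holomorphic function of $(\vartheta,x,y)$. The second integral is thus $2\log(1/y)$ plus a holomorphic function of $(x,y)$. The value of that function at $(0,0)$ is $2\log(\vartheta_0/2)-\log(1-\vartheta_0^2)=0$.

Adding the two steps, the constant terms are $\log16$ for $U_1$ and $0$ for $U_2$. The lemma follows from $\log(1/x)=L-\log16$ and $\log B=\log(1/x)+2\log(1/y)$. ∎

#### 3) Degeneration to Lambert's equation

Define

$$\Phi(t)=\frac2{\kappa^2}\Big[(t^2E(t))''+(3\delta^2+1)t-2\delta\log4\Big],\qquad\zeta(t)=4\kappa t\,e^{-\kappa t},\tag{10}$$

and

$$\Omega=\{\operatorname{Re}t>T_0,\ |\zeta(t)|<1/4\},\qquad\tau_n=\frac{\log(8\pi n)+i(2\pi n+\pi/2)}\kappa,\qquad\chi(v)=v+e^v.$$

Here $T_0>1/\kappa$ is a large constant. For $\operatorname{Re}t>1/\kappa$, the modulus $|\zeta|$ decreases as $\operatorname{Re}t$ increases. So $\Omega$ is a domain which is stable under translations to the right.

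**Lemma 3.** *If $T_0$ is large enough, $\Phi$ extends holomorphically to $\Omega$. Moreover, fix $R>4$. For all large $n$ there are holomorphic functions $\chi_n,\varphi_n$ on $|v|<R$ such that:*

*(i) $\chi_n\to\chi$ and $\varphi_n\to e^v$ uniformly;*

*(ii) for $|v+3|<1/2$, the point $t=\tau_n-\chi_n(v)/\kappa$ lies in $\Omega$, and $\Phi(t)=\varphi_n(v)$.*

**Proof of Lemma 3:** Introduce unknowns $w,\tilde w$ by $L=\kappa t+w$ and $\log B=(\kappa+2)t+\tilde w$. Then

$$x=16\,e^{-\kappa t}e^{-w},\qquad y=\tfrac14\,e^{-t}e^{(w-\tilde w)/2},\qquad\frac{xL}4=\zeta\,e^{-w}\Big(1+\frac w{\kappa t}\Big).$$

By Lemma 2, for small $x,y>0$ the equations (7) become

$$w=\frac{xL}4(1+\eta_1)-\eta_2,\qquad\tilde w=-\frac{xL}4\,\eta_3-\eta_4.\tag{11}$$

The right-hand side of (8) equals $2\delta\log(B/4)-\kappa^2\log(4y)+\eta_5$. Hence

$$\Phi=w-\Big(1+\frac{4\delta}{\kappa^2}\Big)\tilde w-\frac2{\kappa^2}\,\eta_5.\tag{12}$$

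**step 1: elimination of $\tilde w$.** Regard $\zeta$ and $\varepsilon=(1/t,e^{-\kappa t},e^{-t})$ as independent complex parameters. For bounded $(w,\zeta)$ and $|\tilde w|\le1$, the right-hand side of the second equation in (11) is holomorphic and $O(|\varepsilon|)$.

By Rouché's theorem, for small $\varepsilon$ this equation has a unique solution in $|\tilde w|<1$. The solution is holomorphic in $(w,\zeta,\varepsilon)$ and is $O(|\varepsilon|)$. After substituting it, the first equation of (11) and formula (12) take the form

$$we^w=\zeta+\mathcal E_1(w,\zeta,\varepsilon),\qquad\Phi=w+\mathcal E_2(w,\zeta,\varepsilon).\tag{13}$$

The $\mathcal E_i$ are holomorphic on a neighbourhood of $\mathbb C^2\times\{0\}$, and vanish when $\varepsilon=0$.

**step 2: the branch given by the variational problem.** On $|w|=1/2$, one has $|we^w|>0.3$. Let $T_0$ be large and $t\in\Omega$. By Rouché's theorem, the first equation of (13) has a unique root in $|w|<1/2$, and this root is holomorphic in $t$.

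For real $t$, uniqueness and complex conjugation show that $w$ and $\tilde w$ are real. They give small positive $x,y$, and so a solution $0<A<B$ of (7). By Lemma 1, this is the solution appearing in (8). Therefore (13) extends $\Phi$ to $\Omega$.

**step 3: the limit near $\tau_n$.** Put $t=\tau_n-s/\kappa$. As $n\to\infty$, locally uniformly in $s$,

$$\varepsilon\to0,\qquad\zeta(t)=\frac{\kappa\tau_n-s}{2\pi in}\,e^s\to e^s.$$

Put also $w=e^v$. Then $we^w-\zeta-\mathcal E_1$ converges to $e^{\chi(v)}-e^s$, locally uniformly in $(v,s)$. In the disc $|s-\chi(v)|\le1$, this limit has only the simple zero $s=\chi(v)$.

For large $n$ and $|v|<R$, Rouché's theorem gives a unique zero $s=\chi_n(v)$ in that disc. It is holomorphic in $v$ and converges uniformly to $\chi(v)$. Let $\varphi_n(v)$ be the value of $w+\mathcal E_2$ at this zero. Then (i) holds.

If $|v+3|<1/2$, both $|e^v|$ and $|e^{\chi(v)}|$ are less than $0.1$. So, for large $n$, the point $t$ lies in $\Omega$ and $w=e^v$ is the root of step 2. This gives (ii). ∎

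Part (a) of Proposition 2 now follows. Real-analyticity comes from Lemma 1. On $\Pi(1/\kappa,T)$,

$$|\zeta(t)|\le4\kappa\big((\operatorname{Re}t)\,e^{-\kappa\operatorname{Re}t}+e^{-\kappa T}\big).$$

For large $T$, this simply connected domain is therefore contained in $\Omega$. Integrating (10) twice extends $E$, and hence $F_\delta$, to it.

#### 4) Large symmetric groups

**Lemma 4.** *Fix $k\ge2$, put $N=2k+1$, and let $D_n$ be the disc $|t-\tau_n|<(2\pi k-2)/\kappa$. For all large $n$, there is a polynomial $P$ of degree $N$ over $\mathcal M(D_n)$, with distinct roots and Galois group $S_N$, such that $P(\Phi)=0$ near some point of $D_n\cap\Omega$.*

**Proof of Lemma 4:** Use the coordinate $s=\kappa(\tau_n-t)$, in which $D_n$ becomes $D=\{|s|<2\pi k-2\}$. Let $Q$ be the square $|\operatorname{Re}v|,|\operatorname{Im}v|<2\pi k$, and apply Lemma 3 with $R=4\pi k$.

On the horizontal sides of $Q$, $|\operatorname{Im}\chi|=2\pi k$. On the left side, $\operatorname{Re}\chi\le1-2\pi k$. On the right side, $|\chi|\ge e^{2\pi k}-2\sqrt2\,\pi k$. Thus $|\chi|\ge2\pi k-1$ on $\partial Q$.

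For large $n$, let $X$ be the component of $Q\cap\chi_n^{-1}(D)$ containing $-3$. By the boundary estimate, $\chi_n:X\to D$ is proper. By the maximum principle, $X$ is simply connected.

The critical points of $\chi$ in $\overline Q$ are $(2j+1)\pi i$ for $-k\le j<k$. They are simple and have distinct critical values $-1+(2j+1)\pi i$. They are joined to $-3$ by segments of the two axes, on which

$$|\chi|\le(2k-1)\pi+1<2\pi k-2.$$

By Hurwitz's theorem, for large $n$ the map $\chi_n$ has exactly $2k$ critical points in $X$. These are simple and have distinct critical values. The Riemann–Hurwitz formula shows that $\chi_n:X\to D$ has degree $2k+1=N$. Its monodromy group is transitive and generated by transpositions, so it is $S_N$.

Counting preimages with multiplicity, define

$$P(Y)=\prod_{v\in X,\ \chi_n(v)=s}\big(Y-\varphi_n(v)\big).$$

Its coefficients are holomorphic functions of $s\in D$. By Lemma 3(ii), $\Phi$ is a root near $s=\chi_n(-3)$.

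Suppose that two of the $N$ root germs coincide. By double transitivity of the monodromy, they all coincide. Then $\varphi_n=f\circ\chi_n$ with $f$ holomorphic on $D$, so $\varphi_n'$ vanishes at the critical points of $\chi_n$. This is impossible for large $n$, because $\varphi_n'\to e^v$ uniformly on $\overline Q$.

The roots are therefore distinct. The Galois group contains the monodromy group, and so equals $S_N$. ∎

#### 5) Conclusion of the proof

By Jordan's theorem, there is a number $J(m)$ such that every finite subgroup of $\mathrm{GL}(m,\mathbb C)$ has an abelian normal subgroup of index at most $J(m)$.

**Lemma 5.** *Let $\mathbb C\subset K\subset K'\subset\mathcal M_{t_1}$ be differential fields. Assume that $K'/K$ is of type (A), or is generated by a full system of solutions of a homogeneous linear equation of order at most $m$. Let $P\in K[Y]$ have degree $N\ge5$ and $N$ distinct roots in $\mathcal M_{t_1}$, with $N!/2>J(m)$. If the Galois group of $P$ over $K$ contains the alternating group $A_N$, so does its Galois group over $K'$.*

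**Proof of Lemma 5:** Both fields have constants $\mathbb C$. The following facts are due to Kolchin [17, Chapter VI]. The extension $K'/K$ is strongly normal. Its differential Galois group $H$ is an algebraic subgroup of the abelian variety in the first case, and of $\mathrm{GL}(m,\mathbb C)$ in the second. The algebraic closure $K^\circ$ of $K$ in $K'$ is Galois over $K$, with group $H/H^\circ$.

In the first case, $H/H^\circ$ is abelian. In the second, some finite subgroup of $H$ meets every component [18, Lemme 5.11]. So, in both cases, $H/H^\circ$ has an abelian normal subgroup of index at most $J(m)$.

Let $S$ be the splitting field of $P$ over $K$. The field $S\cap K'=S\cap K^\circ$ is Galois over $K$. Hence

$$\operatorname{Gal}(SK'/K')=\operatorname{Gal}(S/S\cap K')$$

is normal in $\operatorname{Gal}(S/K)$, which is $A_N$ or $S_N$. It either contains $A_N$ or is trivial.

If it is trivial, then $S\subset K^\circ$, and $\operatorname{Gal}(S/K)$ is a quotient of $H/H^\circ$. But $A_N$ and $S_N$ have no non-trivial abelian normal subgroup. This would give $N!/2\le J(m)$, a contradiction. ∎

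To prove part (b) of Proposition 2, suppose that $F_\delta$ belongs to a tower over $\mathcal R$. After adjoining $\log t$, formulas (3) and (10) show that $\Phi$ belongs to a tower $K_0\subset\dots\subset K_l$.

**step 1: choice of a disc.** Let $m$ bound the orders of the linear equations in this tower. Choose $N=2k+1\ge5$ with $N!/2>J(m)$.

The discs $D_n$ have fixed radius, and $\operatorname{Re}\tau_n=\kappa^{-1}\log(\operatorname{Im}\tau_n)+O(1)$. Since $\theta<1/\kappa$, they lie in $\Pi(\theta,T)\subset\mathcal R$ for large $n$. Fix such an $n$ for which Lemma 4 applies. Let $t_1\in D_n\cap\Omega$ be a point near which $P(\Phi)=0$.

**step 2: continuation of the tower.** Join $t_0$ to $t_1$ by moving far to the right along the real axis, then vertically, then horizontally to the left. The last two segments can be taken in $\Omega\cap\Pi(\theta,T)$. So the path lies in $\mathcal R$, and continuing $\Phi$ along it gives the branch of Lemma 3.

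After an arbitrarily small perturbation of the path, fixing $t_0$, the whole tower continues meromorphically along it. This is seen by induction, since each step has finitely many generators. Suppose $K_{j-1}$ continues along the path. It then continues along all nearby paths. Perturb the path so that, after leaving $t_0$, it avoids the isolated poles of the coefficients of the monic equation in (L), or of the $g_i$ in (A). Then $K_j$ continues too.

Continuation preserves all algebraic and differential relations. Moving $t_1$ slightly, assume that all these coefficients and all the $g_i$ are holomorphic at $t_1$, and that the discriminant of $P$ does not vanish there.

**step 3: the contradiction.** Build a new tower at $t_1$, starting from $K_0'=\mathcal M(D_n)$. Repeat the continued steps of the old tower, adjoining a full system of solutions at each step of type (L). By induction, $K_j'$ contains the continuation of $K_j$. In particular, $\Phi\in K_l'$.

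The orders of the equations are still at most $m$. By Lemmas 4 and 5, the Galois group of $P$ over $K_l'$ contains $A_N$. So $P$ is irreducible over $K_l'$, of degree $N\ge5$. Yet it has the root $\Phi$ in this field. This contradiction proves Proposition 2. ∎

### C. Proofs for Section V

**Proof of Proposition 3:** Put $\kappa_i=\delta_i-1$, and order the indices so that $c_1\kappa_1<\dots<c_k\kappa_k$. By induction on $k$, it suffices to show that the first function is transcendental over the field generated by $K$ and the others. After rescaling $t$, assume $c_1=1$.

Put $\theta=1/(c_2\kappa_2)<1/\kappa_1$, or $\theta=0$ if $k=1$. By Proposition 2(a), the other functions are holomorphic on $\Pi(\theta,T)$ for some large $T>t_0$. They are also holomorphic on a thin rectangle around $[t_0,T+1]$, contained in the right half-plane. Let $\mathcal R$ be the union of these two sets. Their intersection is connected, so these functions belong to $\mathcal M(\mathcal R)$.

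Adjoining $\mathcal M(\mathcal R)$ to the given tower produces a tower over $\mathcal R$. An element algebraic over its top field is classical over $\mathcal R$. By Proposition 2(b), $F_{\delta_1}$ is not such an element. ∎

**Proof of Proposition 4(a):** In Lemma 3, $\chi_n$ has a simple critical point $v_n\to i\pi$, and $\varphi_n'(v_n)\to-1$. Put $t_n=\tau_n-\chi_n(v_n)/\kappa$. Since $\chi(i\pi)=-1+i\pi$, this point has the stated expansion.

Join $-3$ to $v_n$ by a path avoiding the other critical points. Along its image in the $t$-plane, $\Phi$ continues to a convergent series in $(t-t_n)^{1/2}$ whose linear coefficient is non-zero. Integrating (10) twice gives the claim. ∎

**Proof of Proposition 4(b):** This is a quantitative form of the argument of Yang and Lee [14]. Put $H_r(t)=h(t/r)$ and $\tilde F(t)=\frac\beta2F_\delta(\frac\beta2t)$.

The discs $|t-T-R|<R$ increase to the half-plane $\operatorname{Re}t>T$ as $R\to\infty$. By Proposition 2, $\tilde F$ has no holomorphic extension to this half-plane. So there is one such disc $D$ to which it does not extend.

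Suppose that, along a subsequence, $H_r$ has $o(r^2)$ zeros in $D$. Identify $D$ with the unit disc by $\xi=(t-T-R)/R$, and form the Blaschke product over these zeros,

$$b_r(\xi)=\prod_a\frac{\xi-a}{1-\bar a\xi}.$$

By (1), $H_r\ge1$ on the real diameter, and its zeros come in conjugate pairs. Hence $0<b_r\le1$ on the diameter. By the maximum principle, (1) and (3),

$$|H_r/b_r|\le H_r(T+2R)\le e^{Cr^2}\quad\text{on }D.$$

Let $g_r=r^{-2}\log(H_r/b_r)$, chosen real on the diameter. These functions are holomorphic on $D$, satisfy $\operatorname{Re}g_r\le C$, and take values in $[0,C]$ at the centre. By the Borel–Carathéodory inequality and Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $g$.

Uniformly in $|a|<1$,

$$\int_{-1}^1\log\Big|\frac{1-\bar a\xi}{\xi-a}\Big|\,d\xi\le\int_{-1}^1\log\frac2{|\xi-a|}\,d\xi\le C'.$$

Therefore $r^{-2}\log b_r\to0$ in $L^1(-1,1)$. By (3), $g=\tilde F$ almost everywhere on the diameter, and then everywhere on it by continuity. So $g$ extends $\tilde F$ to $D$, contrary to the choice of $D$. ∎
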